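# Kernel-Based Evaluation of Reliability from Model Samples: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Glaser et al. (2024) measure the reliability of a conditional sequence model by a kernel discrepancy, ACMMD–Rel. They estimate its square from $N$ observations and $R$ model samples per observation, with error $O(N^{-1/2}+R^{-1/2})$. We determine the minimax error for every bounded sequence kernel. With $M$ model samples in total and at most $R$ per observation, it has order
$$N^{-1/2}+M^{-1/2}+R^{-1/2}\big(e\lambda/(16R)\big)^{R/2},$$
where $\sqrt\lambda$ is the ratio of the feature diameter to the bandwidth. For testing reliability, and for estimating ACMMD–Rel itself, the constant $16$ becomes $8$. When the last term is expressed through a Bessel function, the bounds match up to constants independent of the kernel and the bandwidth. The number of samples per observation needed for the parametric rate is thereby determined to within one sample, and grows like $\log N/\log\log N$. Without a cap, a constant average number of samples gives an unbiased estimator and a rate-optimal test of exact level.

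## 1 Introduction

A conditional sequence model maps an input, such as a protein backbone, to a distribution over sequences. It is *reliable* if, among the inputs on which it makes a given prediction, the observed sequences follow that prediction. Checking this requires comparing predictions with one another. For a large generative model such comparisons are made through samples, and sampling is expensive.

Glaser et al. (2024) propose ACMMD–Rel for this task. It compares predictions through a Gaussian kernel of their Maximum Mean Discrepancy (MMD). They estimate each MMD from $R$ samples per input and insert the estimate into the kernel. The resulting estimator is biased, but consistent when $R\to\infty$ (their Proposition 4.3), and the associated test has exact level (their Proposition 4.4). Their error bound reaches the parametric rate $N^{-1/2}$ at a cost of order $N^2$ model samples. They prove neither a power guarantee nor a lower bound.

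**Contributions** We determine how accurately ACMMD–Rel can be estimated, and how small a value can be detected, under constraints on the data, the total number of model samples and the number of samples per input (Theorem 4.1). The lower bounds allow adaptive sampling. The main tool is a polynomial approximation of the Gaussian feature map whose error, on an arbitrary sequence space, is within a universal factor of the best error on two sequences (Lemma 4.3).

For a fixed bandwidth, the cost of estimating the squared metric at the parametric rate is as follows.

| Procedure | Order of the number of model samples |
|---|---|
| Glaser et al. (2024) | $N^2$ suffices; $N^{3/2}$ is necessary (Section 6) |
| Optimal, equal allocation across the $N$ inputs | $N\log N/\log\log N$ |
| Optimal, free allocation | $N$, with no bias |

## 2 Problem Setting

Let $\mathcal Y$ be a countable set, such as the set of finite sequences over an alphabet. Let $\mathcal X$ be an infinite measurable space whose singletons are measurable. An *instance* consists of a law $\mathbb P$ of $(X,Y)$ and a model $x\mapsto Q_{|x}\in\mathcal P(\mathcal Y)$. It is reliable if $\mathbb P(Y\in\cdot\mid Q_{|X})=Q_{|X}$ almost surely.

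Fix a bounded kernel on $\mathcal Y$ with feature map $\phi:\mathcal Y\to\mathcal H$, and a bandwidth $\sigma>0$. Set
$$D=\sup_{y,y'}\|\phi(y)-\phi(y')\|,\qquad \lambda=\frac{D^2}{\sigma^2},\qquad K(q,q')=e^{-\operatorname{MMD}^2(q,q')/(2\sigma^2)},$$
where $\operatorname{MMD}(q,q')=\|\mathbb E_q\phi-\mathbb E_{q'}\phi\|$. We assume $D>0$.

For independent pairs $(X_i,Y_i)\sim\mathbb P$ and draws $\tilde Y_i\sim Q_{|X_i}$, ACMMD–Rel is the number $\rho\in[0,D]$ given by
$$\rho^2=\mathbb E\big[K(Q_{|X_1},Q_{|X_2})\,g_{12}\big],\qquad g_{ij}=\langle\phi(Y_i)-\phi(\tilde Y_i),\,\phi(Y_j)-\phi(\tilde Y_j)\rangle .$$
Reliability implies $\rho=0$. For the converse, which our proofs do not use, see Glaser et al. (2024, Section 4) and Ziegel et al. (2022).

**Definition 2.1 (Procedures).** An $(N,M,R)$-procedure observes $N$ independent pairs $(X_i,Y_i)$. It then repeatedly selects an index $i$, using its past observations and its own randomness, and receives a fresh draw from $Q_{|X_i}$. On every instance it makes at most $R$ draws per index, and at most $M$ draws in expectation. We allow $R=\infty$.

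Here $R$ counts all draws, including $\tilde Y_i$. Equal allocation is the case $M=NR$.

**Definition 2.2 (Minimax risks).** With infima over $(N,M,R)$-procedures and suprema over instances, let
$$\mathcal E_{\rm est}=\inf_{\hat\rho}\sup\frac{\mathbb E|\hat\rho-\rho|}{D},\qquad \mathcal E_{\rm sq}=\inf_{U}\sup\frac{\mathbb E|U-\rho^2|}{D^2}.$$
Fix $\alpha\in(0,1/2)$. Let $\mathcal E_{\rm test}$ be the infimum of those $\varepsilon>0$ for which some $(N,M,R)$-test rejects with probability at most $\alpha$ on all reliable instances, and at least $1-\alpha$ whenever $\rho\ge\varepsilon D$.

All three risks are at most $1$. The letters $c,C$ denote positive universal constants, and subscripts indicate further dependence.

## 3 Estimating and Testing Reliability without Bias

We start with the case $R=\infty$, where the bias can be removed.

### 3.1 A Poisson Estimator of ACMMD–Rel

Fix $y_*\in\mathcal Y$. Let $z$ be the centered Gaussian field on $\mathcal Y$ with covariance
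$$\mathbb E[z(y)z(y')]=\sigma^{-2}\langle\phi(y)-\phi(y_*),\phi(y')-\phi(y_*)\rangle .$$
Both $z(y)$ and $z(y)-z(y')$ have variance at most $\lambda$. Write $q(z)=\sum_yq(y)z(y)$, and write $\|\cdot\|_p$ for $L^p$ norms with respect to the law of $z$. Let $\mathcal F$ be the complex $L^2$ space of this law, with the real inner product $\operatorname{Re}\mathbb E_z[f\bar f']$. Then
$$\Psi(q):=e^{\mathrm i q(z)}\in\mathcal F\qquad\text{satisfies}\qquad\langle\Psi(q),\Psi(q')\rangle=K(q,q').$$

This random Fourier feature is the exponential of a mean, so the classical Poisson estimator applies. With $\tau=8\lambda$, $L\sim\operatorname{Poisson}(\tau)$ and independent $Y^1,Y^2,\ldots\sim q$, put
$$\hat\Psi=\prod_{l=1}^L\Big(1+\frac{\mathrm i\,z(Y^l)}{\tau}\Big).\tag{1}$$

> **Algorithm 1: Unbiased estimation of $\rho^2$**
>
> 1. For each $i\le N$, draw $\tilde Y_i\sim Q_{|X_i}$. Using separate draws from $Q_{|X_i}$, form the function $\hat\Psi_i$ in (1).
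> 2. For each $i<j$, simulate an independent copy $z^{ij}$ of $z$ at the sequences appearing in $\hat\Psi_i$ and $\hat\Psi_j$. Set $\hat k_{ij}=\operatorname{Re}\big[\hat\Psi_i(z^{ij})\overline{\hat\Psi_j(z^{ij})}\big]$.
> 3. Return $U=\binom N2^{-1}\sum_{i<j}\hat k_{ij}g_{ij}$.

**Proposition 3.1.** *For $N\ge2$, Algorithm 1 uses $1+8\lambda$ draws per input on average, and*
$$\mathbb EU=\rho^2,\qquad\operatorname{Var}U\le\frac{5D^2\rho^2}{N}+\frac{3D^4}{N(N-1)}.$$

The proof is in Appendix B. Step 2 factorizes one small Gram matrix per pair, so the expected number of arithmetic operations and kernel evaluations is $O(N^2(1+\lambda)^3)$.

### 3.2 Testing Reliability with the Poisson Estimator

We keep the wild bootstrap of Glaser et al. (2024). Take $B\ge2/\alpha$, independent Rademacher signs $W_i^b$, and an independent uniform variable $\Upsilon$ on $[0,1]$. For $b=1,\ldots,B$, let $U_b$ be the statistic $U$ with its $(i,j)$ term multiplied by $W_i^bW_j^b$. Reject reliability when
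$$\frac{\#\{b:U_b>U\}+\Upsilon\,(1+\#\{b:U_b=U\})}{B+1}\le\alpha.\tag{2}$$

**Proposition 3.2.** *This test rejects with probability exactly $\alpha$ on every reliable instance. If $\rho>0$, its type-II error is at most $C(v+v^2/\alpha)$, where $v=D^2/(N\rho^2)$.*

In particular, the test is consistent against every instance with $\rho>0$, although the average number of draws per input does not grow. The proof is also in Appendix B.

## 4 Minimax Rates for ACMMD–Rel

Algorithm 1 occasionally makes many draws at one input. Our main result quantifies what is lost when this is forbidden. Let $J_R$ be the Bessel function of the first kind and let $G\sim\mathcal N(0,1)$. For $p\in\{1,2\}$ define
$$\beta_p(R)=\Big(\mathbb E\,\big|J_R(\sqrt\lambda\,G/2)\big|^p\Big)^{1/p},\qquad\bar\beta_p(R)=\frac1{\sqrt R}\Big(\frac{p\,e\lambda}{16R}\Big)^{R/2},$$
and set both to zero when $R=\infty$.

**Theorem 4.1.** *There is a universal constant $C_0$ with the following property. For every bounded kernel on $\mathcal Y$ with $D>0$, every bandwidth, all $N,M\ge1$ and all $R\ge C_0(\lambda+\lambda^{-1})$,*
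$$\mathcal E_{\rm est}\asymp\mathcal E_{\rm test}\asymp\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{1+\lambda}M}+\beta_2(R)\Big\},$$
$$\mathcal E_{\rm sq}\asymp\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{1+\lambda}M}+\beta_1(R)\Big\}.$$
*The implied constants are universal, except that those for $\mathcal E_{\rm test}$ depend on $\alpha$. The upper bounds are attained by procedures that choose their numbers of draws before seeing the data, and by a test of exact level $\alpha$.*

*If the constants may also depend on $\lambda$, the same formulas hold for every $R\ge1$ with $\bar\beta_p$ in place of $\beta_p$.*

The proof is in Appendix D. The sequence kernel enters the rates only through its diameter. The size of the alphabet, the lengths of the sequences and the dimension of $\mathcal H$ play no role.

**How many draws per input are needed** For fixed $R$, none of the risks tends to zero. The next result identifies how fast $R$ must grow.

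**Corollary 4.2.** *Fix $\lambda$ and $\alpha$, and let $M\ge N\to\infty$. Let $r_p$ be the largest real solution of*
$$r\big(16r/(p\,e\lambda)\big)^r=N.$$
*If $R\ge r_2$, then $\mathcal E_{\rm est}\asymp\mathcal E_{\rm test}\asymp N^{-1/2}$. If $R\le r_2-1$, both risks are at least $c_{\lambda,\alpha}\sqrt{r_2/N}$. The same statements hold for $\mathcal E_{\rm sq}$ with $r_1$ in place of $r_2$. Moreover,*
$$r_1\sim r_2\sim\frac{\log N}{\log\log N},\qquad r_2-r_1\sim\frac{(\log2)\log N}{(\log\log N)^2}.$$

Thus one draw fewer than the threshold already costs an unbounded factor. Optimal testing also needs more draws per input than optimal estimation of $\rho^2$.

**Approximating the feature map** Call $A:\mathcal P(\mathcal Y)\to\mathcal F$ a *polynomial of degree $n$* if $A(q)=\mathbb E\,h(Y^1,\ldots,Y^n)$ for independent $Y^l\sim q$ and some bounded $h:\mathcal Y^n\to\mathcal F$. Such a map can be estimated without bias from $n$ draws.

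**Lemma 4.3.** *If $C_0(\lambda+\lambda^{-1})\le R<\infty$, there is a polynomial $A$ of degree $R-1$ such that*
$$\sup_q\|A(q)-\Psi(q)\|_p\le C\beta_p(R)\qquad\text{for }p=1,2.$$

On two sequences, this follows from Chebyshev approximation of $m\mapsto e^{\mathrm im}$ on the range of $z$. In general that range can be almost surely unbounded, as it is for the exponentiated Hamming kernel on sequences of arbitrary length. The usual Taylor remainder bound avoids this difficulty but loses a factor exponential in $R$.

The proof, in Appendix C, writes $\Psi(q)$ as an integral over all intervals to which $z$ can be clipped, and approximates separately on each interval. An interval contributes only if draws fall beyond its endpoints. The error therefore depends on single increments $z(y)-z(y')$, and the supremum of $z$ never appears.

## 5 Related Work

**Calibration and goodness-of-fit methods** The squared ACMMD–Rel is the kernel calibration error of Widmann et al. (2021), whose estimators evaluate the kernel between predictions exactly. Minimax calibration tests such as that of Lee et al. (2022) also observe the predictions. To our knowledge, Glaser et al. (2024) give the only previous guarantees for ACMMD–Rel under sample access. Cribeiro-Ramallo et al. (2026) prove parametric lower bounds for kernel discrepancies with directly observed data.

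The closest minimax result is that of Song et al. (2026), who compare the accuracy of two generators under an adaptive sampling budget. Their criterion is quadratic in the predictions, so two draws per input and generator suffice for unbiasedness, and no term like $\beta_p$ arises. Their budget lower bound, like our Appendix D.3, uses binary responses that are weakly correlated with the model's draws.

**Debiasing** Random Fourier features are due to Rahimi and Recht (2007). The Poisson product goes back to Bhanot and Kennedy (1985) and Wagner (1987); see also Beskos et al. (2006). Blanchet and Glynn (2015) give another general route to unbiased estimation of smooth functions of means. Section 3 applies these known ideas, and bounds the power by a two-moment argument as in Kim et al. (2022). Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) study bias reduction for general smooth functionals on Banach spaces. Lemma 4.3 concerns one specific map, for which it attains the optimal bias up to a universal factor.

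**Polynomial approximation and moment matching** The pairing of approximation upper bounds with moment-matching lower bounds follows Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019). That $R$ tosses per coin reveal only $R$ moments of a population of coins is classical; see Tian et al. (2017). The new steps here are the clipping decomposition and the matching pairs of instances for reliability.

## 6 A Toy Setting

A small example shows that a sharper analysis of the plug-in estimator could not give these rates. Choose $y_0,y_1$ with $d=\|\phi(y_1)-\phi(y_0)\|\ge D/2$. Take two equally likely inputs whose predictions are supported on $\{y_0,y_1\}$ and give $y_1$ probabilities $u=1/4$ and $u'=1/2$. Let $Y=y_1$ always.

Given the inputs, $g_{12}$ has mean at least $d^2/4$. It is conditionally independent of the usual unbiased estimate $\hat m\in[-D^2,D^2]$ of the squared MMD. By strong convexity,
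$$\mathbb E\big[e^{-\hat m/(2\sigma^2)}\mid X_1,X_2\big]-K(Q_{|X_1},Q_{|X_2})\ge c_\lambda D^{-4}\operatorname{Var}(\hat m\mid X_1,X_2).$$
When the inputs differ, $\hat m$ is unbiased for $d^2(u-u')^2$, so the Cramér–Rao inequality bounds its variance below by $cd^4/R$. The plug-in estimator of $\rho^2$ therefore has bias at least $c_\lambda D^2/R$. It needs $R\ge c_\lambda\sqrt N$ to reach the parametric rate.

## 7 Discussion

Theorem 4.1 separates three costs of assessing reliability: finite data, a finite sampling budget, and a cap on the draws per input. The last cost decreases faster than exponentially, and adaptive sampling improves none of the three rates.

The theorem concerns sample access at the observed inputs, in the worst case over models. Access to likelihoods, or smoothness of $x\mapsto Q_{|x}$, could allow better rates. Our constants are not optimized, and for $R<C_0(\lambda+\lambda^{-1})$ we do not determine their dependence on $\lambda$. Algorithm 1 is inexpensive for moderate $\lambda$, but we make no claim of computational efficiency for the optimal capped estimator.

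## Impact Statement

These results can reduce the sampling needed to evaluate sequence models. They also show that a test with few draws per input can miss some unreliable models, however large the dataset.

---

# Supplementary Material

## A Estimates on Bessel Functions

Let $T_n$ be the Chebyshev polynomials. They are orthogonal for the arcsine probability measure $w$ on $[-1,1]$. Put $\bar J_n(x)=(|x|/2)^n/n!$. We use the following classical facts for integers $n\ge1$ and real $x$ (Watson, 1944, Chapters 2, 3 and 15).

- $|J_n|\le\min\{1,\bar J_n\}$ and $J_n(-x)=(-1)^nJ_n(x)$.
- $2J_n'=J_{n-1}-J_{n+1}$ and $(x^{-n}J_n)'=-x^{-n}J_{n+1}$.
- $e^{\mathrm ixt}=J_0(x)+2\sum_{n\ge1}\mathrm i^nJ_n(x)T_n(t)$ for $|t|\le1$. Hence $\int e^{\mathrm ixt}T_n(t)\,w(dt)=\mathrm i^nJ_n(x)$.
- For $x\ge0$, $J_n(x)=\bar J_n(x)\prod_l(1-x^2/j_l^2)$. The positive zeros $j_l$ of $J_n$ satisfy $j_l>n$ and $\sum_lj_l^{-2}=1/(4n+4)$.

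Let $\Delta_n(x)$ be the uniform error on $[-1,1]$ when $t\mapsto e^{\mathrm ixt}$ is interpolated at the $n$ roots of $T_n$.

**Lemma A.1.** *For all real $x$, $\Delta_n(x)\le2\bar J_n(x)$. For $0\le x\le n/2$,*
$$J_n(x)\ge e^{-x^2/(2n)}\bar J_n(x),\qquad J_n(x)\le3J_{n+1}'(x),\qquad\Delta_n(x)\le8J_n(x).$$

*Proof.* By the Hermite–Genocchi formula, divided differences of order $n$ of $e^{\mathrm ixt}$ have modulus at most $|x|^n/n!$. The nodal polynomial is $2^{1-n}T_n$. This gives the first claim.

Let $0<x\le n/2$; the case $x=0$ follows by continuity. The product formula and the inequality $1-v\ge e^{-2v}$ on $[0,1/4]$ give the lower bound on $J_n$. Logarithmic differentiation of the product gives
$$0\le\frac{J_{n+1}(x)}{J_n(x)}=\sum_l\frac{2x}{j_l^2-x^2}\le\frac{2x}{3(n+1)}\le\frac12 .$$
The same bound holds at all higher orders. Thus $2J'_{n+1}=J_n-J_{n+2}\ge\frac34J_n$.

Finally, at the roots of $T_n$ we have $T_{2jn\pm r}=(-1)^jT_r$ for $0\le r\le n$. So the interpolant of every $T_k$ has uniform norm at most $1$. The Chebyshev expansion then gives $\Delta_n(x)\le4\sum_{k\ge n}J_k(x)\le8J_n(x)$. ∎

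From now on write
$$\xi=\sqrt\lambda\,G/2,\qquad\Omega=\{\sqrt R/2\le|G|\le2\sqrt R\}.$$

**Lemma A.2.** *Let $C_0$ be large enough, $C_0(\lambda+\lambda^{-1})\le R<\infty$ and $p\in\{1,2\}$. Then $|\xi|\le R/4$ on $\Omega$, and*
$$\mathbb E[\bar J_R(\xi)^p;\Omega^c]\le\tfrac1{100}\,\mathbb E[|J_R(\xi)|^p;\Omega],\qquad\mathbb E[|J_R(\xi)|^p;\Omega]\ge\tfrac12\beta_p(R)^p.$$
*Moreover, $c\,e^{-\lambda/2}\bar\beta_p(R)\le\beta_p(R)\le C\bar\beta_p(R)$.*

*Proof.* On $\Omega$ we have $|\xi|\le\sqrt{\lambda R}\le R/4$. There Lemma A.1 gives $|J_R(\xi)|\ge e^{-\lambda/2}\bar J_R(\xi)$.

Let $I=\mathbb E\bar J_R(\xi)^p$. Under the Gaussian law reweighted by $|G|^{pR}$, the variable $G^2$ is chi-squared with $pR+1\in[R,3R]$ degrees of freedom. By Chernoff's inequality, this law gives $\Omega^c$ probability at most $2e^{-cR}$. Hence
$$\mathbb E[\bar J_R(\xi)^p;\Omega^c]\le2e^{-cR}I,\qquad\mathbb E[|J_R(\xi)|^p;\Omega]\ge e^{-p\lambda/2}(1-2e^{-cR})I.$$
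Since $\lambda\le R/C_0$ and $R\ge2C_0$, the first inequality of the lemma follows. It implies the second, because $|J_R|\le\bar J_R$.

The same bounds give $ce^{-\lambda/2}I^{1/p}\le\beta_p(R)\le I^{1/p}$. Stirling's formula yields $\mathbb E|G|^m\asymp(m/e)^{m/2}$ for $m\ge1$, and hence $I^{1/p}\asymp\bar\beta_p(R)$. ∎

## B Proofs of Propositions 3.1 and 3.2

For a bounded measurable map $A:\mathcal P(\mathcal Y)\to\mathcal F$, define
$$\theta_A=\mathbb E\big[A(Q_{|X})\otimes(\phi(Y)-\phi(\tilde Y))\big]\in\mathcal F\otimes\mathcal H,\qquad\rho_A=\|\theta_A\|.$$
Then $\rho_\Psi=\rho$. We prove a general statement that will also cover the capped estimator.

**Lemma B.1.** *Use $n\ge2$ inputs. Suppose that a common rule builds each feature $\hat\Psi_i\in\mathcal F$ from independent randomness and draws from $Q_{|X_i}$ other than $\tilde Y_i$. Assume*
$$\mathbb E[\hat\Psi_i\mid X_i]=A(Q_{|X_i}),\qquad\mathbb E\|\hat\Psi_i\|_2^2\le V.$$
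*Suppose that a common rule computes $\hat k_{ij}$ from features $i,j$ and an independent seed for each pair. Assume that its mean over the seed is $\langle\hat\Psi_i,\hat\Psi_j\rangle$ and that $\mathbb E\hat k_{ij}^2\le V^2$. Then $U=\binom n2^{-1}\sum_{i<j}\hat k_{ij}g_{ij}$ has the following properties.*

1. *$\mathbb EU=\rho_A^2$ and $\operatorname{Var}U\le\dfrac{4VD^2\rho_A^2}n+\dfrac{2V^2D^4}{n(n-1)}$.*
2. *$\mathbb E\big|\sqrt{\max(U,0)}-\rho_A\big|\le CD\sqrt{V/n}$.*
3. *The test (2) rejects with probability exactly $\alpha$ under reliability. If $\rho_A>0$, its type-II error is at most $C(v+v^2/\alpha)$, where $v=VD^2/(n\rho_A^2)$.*

*Proof.* (1) The vectors $\zeta_i=\hat\Psi_i\otimes(\phi(Y_i)-\phi(\tilde Y_i))$ are i.i.d., with mean $\theta_A$ and second moment at most $VD^2$. Averaging $\hat k_{ij}g_{ij}$ over its seed gives $\langle\zeta_i,\zeta_j\rangle$, which proves the formula for the mean.

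Terms with disjoint indices are independent. Terms sharing one index have covariance $\operatorname{Var}\langle\zeta_1,\theta_A\rangle\le VD^2\rho_A^2$. Each term has second moment at most $V^2D^4$. Counting pairs of terms gives the variance bound.

(2) The error is at most $|U-\rho_A^2|^{1/2}$, and also at most $|U-\rho_A^2|/\rho_A$. Use the first bound if $\rho_A\le D\sqrt{V/n}$, and the second otherwise.

(3) Assume reliability and condition on $Q_{|X_i}$. Then $Y_i$ and $\tilde Y_i$ are i.i.d., and independent of the draws used for $\hat\Psi_i$. Swapping them changes the sign of all terms involving $i$ and preserves their joint law. The array $(\hat k_{ij}g_{ij})$ therefore has the same law as $(W_i^0W_j^0\hat k_{ij}g_{ij})$, for a further Rademacher vector $W^0$. The vectors $W^0,W^0W^1,\ldots,W^0W^B$, with coordinatewise products, are i.i.d. So $(U,U_1,\ldots,U_B)$ is exchangeable, and the left side of (2) is uniform.

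For the power, note that the test rejects if $U>\rho_A^2/2$ and at most $\alpha B/2$ of the $U_b$ exceed $\rho_A^2/2$. This uses $B\ge2/\alpha$. Orthogonality of the sign products gives $\mathbb EU_b^2\le2V^2D^4/(n(n-1))$. By Chebyshev's and Markov's inequalities, the type-II error is at most
$$\frac{4\operatorname{Var}U}{\rho_A^4}+\frac{8\,\mathbb EU_1^2}{\alpha\rho_A^4}\le C(v+v^2/\alpha).\qquad∎$$

*Proof of the propositions.* For the feature (1), the Poisson generating function gives
$$\mathbb E[|\hat\Psi|^2\mid z]=e^{q(z^2)/\tau},\qquad\mathbb E[\hat\Psi\mid z]=e^{\mathrm iq(z)}.$$
By Jensen's inequality,
$$\mathbb E_ze^{2q(z^2)/\tau}\le\sup_y\mathbb E_ze^{2z(y)^2/\tau}\le(1-4\lambda/\tau)^{-1/2}=\sqrt2 .$$
Cauchy–Schwarz now gives $\mathbb E\|\hat\Psi\|_2^2\le2^{1/4}$ for every $q$, and $\mathbb E\hat k_{ij}^2\le\sqrt2$. Apply Lemma B.1 with $A=\Psi$, $V=2^{1/4}$ and $n=N$. ∎

## C Proof of Lemma 4.3

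**A decomposition over clipping intervals** Fix $q$ and a realization of $z$ with $q(|z|)<\infty$, which holds almost surely. Let $Z=z(Y)$ and $Z'=z(Y')$ for independent $Y,Y'\sim q$. For $a,b\ge0$ put
$$\pi_+(b)=\Pr(Z>b),\qquad\pi_-(a)=\Pr(Z<-a).$$
The mean of $Z$ clipped to $[-a,b]$ is
$$m(a,b)=\int_0^b\pi_+-\int_0^a\pi_-\ \in[-a,b].$$
The fundamental theorem of calculus gives
$$e^{\mathrm im(0,\infty)}=1+\mathrm i\int_0^\infty e^{\mathrm im(0,b)}\pi_+(b)\,db,\qquad e^{\mathrm im(\infty,0)}=1-\mathrm i\int_0^\infty e^{\mathrm im(a,0)}\pi_-(a)\,da.$$
Multiplying these identities, we obtain
$$\begin{aligned}\Psi(q)=1&+\mathrm i\int_0^\infty e^{\mathrm im(0,b)}\pi_+(b)\,db-\mathrm i\int_0^\infty e^{\mathrm im(a,0)}\pi_-(a)\,da\\&+\int_0^\infty\!\!\int_0^\infty e^{\mathrm im(a,b)}\pi_-(a)\pi_+(b)\,da\,db.\end{aligned}\tag{3}$$

Define $A(q)$ by replacing the function $m\mapsto e^{\mathrm im}$ in (3) by interpolating polynomials. In the single integrals, use the $R-1$ Chebyshev nodes of $[0,b]$ and of $[-a,0]$ respectively. In the double integral, use the $R-2$ Chebyshev nodes of $[-a,b]$.

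**The map $A$ is a polynomial of degree $R-1$** Write each interpolant in Newton form,
$$\sum_jc_j\prod_{l=1}^j(m-v_l),\qquad|c_j|\le1/j!,\quad v_l\in[-a,b].$$
The coefficients and nodes do not depend on $q$. Replace $m$ in the $l$-th factor by the clipped value of $z(Y^l)$, using independent draws $Y^l\sim q$. Replace $\pi_+(b)$ and $\pi_-(a)$ by $\mathbf 1\{Z>b\}$ and $\mathbf 1\{Z'<-a\}$, using draws independent of those in the interpolant that they multiply.

These replacements preserve expectations. Each single integral needs $(R-2)+1$ draws, and the double integral needs $(R-3)+2$. The three integrals can share the same $R-1$ draws, among which are $Y$ and $Y'$.

Each substituted interpolant has modulus at most $e^{a+b}$. After integration, the whole expression has modulus at most $e^{|Z|+|Z'|}$. Its norm in $\mathcal F$ is thus bounded uniformly over the draws. This justifies Fubini's theorem and proves the claim.

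**Bounding the error** For $x\ge0$, define
$$\Phi(x)=\begin{cases}J_R(x),&x\le R/4,\\ \bar J_R(x),&x>R/4.\end{cases}$$
Since $R/4\le(R-2)/2$, Lemma A.1 shows that $\Phi$ is nondecreasing and that
$$\int_0^x\Delta_{R-1}\le24\,\Phi(x),\qquad\Gamma(x):=\int_0^x\!\!\int_0^v\Delta_{R-2}(v')\,dv'\,dv\le72\,\Phi(x).\tag{4}$$
Indeed, for $x\le R/4$ we use $\Delta_n\le8J_n$ and $J_n\le3J'_{n+1}$. For larger $x$ we use $\Delta_n\le2\bar J_n$ and $\bar J_n=2\bar J'_{n+1}$.

Interpolating $e^{\mathrm im}$ at $n$ Chebyshev nodes of $[-a,b]$ gives error at most $\Delta_n((a+b)/2)$. By (4), the two single integrals in (3) contribute an error of at most $C\,\mathbb E_Y\Phi(|Z|/2)$. The double integral contributes at most
$$\mathbb E_{Y,Y'}\Big[\mathbf 1\{Z>0>Z'\}\int_0^Z\!\!\int_0^{-Z'}\Delta_{R-2}\big(\tfrac{a+b}2\big)\,da\,db\Big].$$
On the indicated event, the inner double integral equals
$$4\big[\Gamma\big(\tfrac{Z-Z'}2\big)-\Gamma\big(\tfrac Z2\big)-\Gamma\big(\tfrac{-Z'}2\big)\big]\le C\,\Phi\big(\tfrac{|Z-Z'|}2\big).$$
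We have shown that, for almost every $z$,
$$|A(q)-\Psi(q)|\le C\,\mathbb E_{Y,Y'}\Big[\Phi\big(\tfrac{|z(Y)|}2\big)+\Phi\big(\tfrac{|z(Y)-z(Y')|}2\big)\Big].$$

For fixed $Y,Y'$, both Gaussian variables on the right are centered with variance at most $\lambda$. Minkowski's inequality and the monotonicity of $\Phi$ give
$$\|A(q)-\Psi(q)\|_p\le C\big(\mathbb E\,\Phi(|\xi|)^p\big)^{1/p}.$$
On $\Omega$ we have $\Phi(|\xi|)=|J_R(\xi)|$, and everywhere $\Phi\le\bar J_R$. Lemma A.2 therefore gives $\mathbb E\Phi(|\xi|)^p\le2\beta_p(R)^p$. ∎

## D Proof of Theorem 4.1

Write $s=N^{-1/2}+\sqrt{(1+\lambda)/M}$. Until Appendix D.5, assume $R\ge C_0(\lambda+\lambda^{-1})$.

### D.1 Upper Bounds

Use only the first $n=\min\{N,\lfloor M/(8\lambda+2)\rfloor\}$ inputs. If $n<2$, then $s\ge c$ and trivial procedures suffice. Otherwise $n^{-1/2}\le Cs$. For $R=\infty$, all three bounds follow from Lemma B.1 with the feature (1). Suppose now that $R<\infty$.

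**A feature with optimal bias and bounded variance** Let $A$ be given by Lemma 4.3. With $\hat\Psi$ as in (1), put
$$A_0(q)=\mathbb E[\hat\Psi\,\mathbf 1\{L<R\}].$$
This is a polynomial of degree $R-1$. Cauchy–Schwarz and the bound $\Pr(L\ge R)\le(e\tau/R)^R$ give
$$\|A_0(q)-\Psi(q)\|_2\le2(8e\lambda/R)^{R/2}.$$
By Lemmas 4.3 and A.2, it follows that $\sup_q\|(A-A_0)(q)\|_2\le C(8e\lambda/R)^{R/2}$.

Put $k=R-1$, and represent $A-A_0$ by a symmetric function $h:\mathcal Y^k\to\mathcal F$. For nonempty $S\subseteq\{1,\ldots,k\}$, let $q_S$ be the empirical law of $(y_l)_{l\in S}$. Inclusion–exclusion gives the polarization identity
$$h(y_1,\ldots,y_k)=\frac1{k!}\sum_{S\ne\emptyset}(-1)^{k-|S|}|S|^k\,(A-A_0)(q_S).$$
Consequently, for $C_0\ge128e^3$,
$$\sup\|h\|_2\le C(2e)^R(8e\lambda/R)^{R/2}\le C2^{-R}.$$

Take an independent $\iota\sim\operatorname{Bernoulli}(1/R)$ and define
$$\hat\Psi^{R}=\hat\Psi\,\mathbf 1\{L<R\}+R\,\iota\,h(Y^1,\ldots,Y^{R-1}).$$
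Both terms use the same stream of draws. We generate $L$ and $\iota$ first, and request only the draws that are needed. This feature has mean $A(q)$ and second moment at most a universal constant. Including $\tilde Y$, it uses at most $R$ draws, and at most $8\lambda+2$ on average. Lemma B.1 applies with $\hat k_{ij}=\langle\hat\Psi_i^R,\hat\Psi_j^R\rangle$ and a universal $V$.

**The bias of the two targets** View elements of $\mathcal F\otimes\mathcal H$ as functions of $z$ with values in the complexification of $\mathcal H$. Since $|\Psi(q)|=1$, we have $\|\theta_\Psi\|_\infty\le D$. Lemma 4.3 and Minkowski's inequality give $\|\theta_A-\theta_\Psi\|_p\le CD\beta_p(R)$. Therefore
$$|\rho_A-\rho|\le CD\beta_2(R),$$
$$|\rho_A^2-\rho^2|\le2\|\theta_\Psi\|_\infty\|\theta_A-\theta_\Psi\|_1+\|\theta_A-\theta_\Psi\|_2^2\le CD^2\beta_1(R).$$
The last step uses $\beta_2^2\le\beta_1$, which follows from $|J_R|\le1$. In particular $\rho_A\le CD$.

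Parts 1 and 2 of Lemma B.1 now bound $\mathcal E_{\rm sq}$ and $\mathcal E_{\rm est}$. Part 3 gives exact level, and power at least $1-\alpha$ whenever $\rho\ge C_\alpha D(s+\beta_2(R))$.

### D.2 Reduction of the Lower Bounds to Two Sequences

Choose $y_0,y_1$ with $d=\|\phi(y_1)-\phi(y_0)\|>0$. A *design* is a law $\Lambda$ for a mark $(t,\eta)\in[-1,1]\times[0,1]$. At an input with this mark, the model and the data are supported on $\{y_0,y_1\}$. They give $y_1$ probabilities $u=(1+t)/2$ and $\eta$ respectively. Call the design *null* if $\eta=u$ almost surely.

Two such predictions have MMD equal to $d|t-t'|/2$. The value of the metric associated with a design is thus
$$\rho(\Lambda)^2=d^2\,\mathbb E\big|f_\Lambda(d\xi/D)\big|^2,\qquad f_\Lambda(x)=\int(\eta-u)e^{\mathrm ixt}\,d\Lambda.\tag{5}$$
In the *marked experiment*, the $N$ indices receive independent hidden marks from $\Lambda$. The procedure sees only the labels $Y_i$ and the draws it requests.

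**Lemma D.1.** *Suppose that in the marked experiment, for every procedure with cap $R$ and expected budget at most $2M$ under $\Lambda$ and $\Lambda'$, the two laws of the transcript are within $\kappa$ in total variation. Then*
$$\mathcal E_{\rm est}\ge\frac{1-\kappa}{2D}|\rho(\Lambda)-\rho(\Lambda')|,\qquad\mathcal E_{\rm sq}\ge\frac{1-\kappa}{2D^2}|\rho(\Lambda)^2-\rho(\Lambda')^2|.$$
*If $\Lambda'$ is null and $\kappa<1-2\alpha$, then also $\mathcal E_{\rm test}\ge\rho(\Lambda)/D$.*

*Proof.* Fix $m$ points of $\mathcal X$, let $X$ be uniform on them, and give them independent marks from the design. This defines a random instance, which is almost surely reliable if the design is null. Its metric is (5) evaluated at the empirical law of the marks. By the law of large numbers in Hilbert space, this bounded variable converges in probability to the metric of the design as $m\to\infty$.

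The $N$ observed inputs are distinct with probability at least $1-N^2/m$. Conditionally on this event, their marks are i.i.d. from the design and independent of the inputs themselves. The inputs then serve only as randomization, with the same law under both designs. An $(N,M,R)$-procedure thus induces a procedure in the marked experiment, whose expected budget is at most $2M$ for large $m$.

After averaging over the random instance, the two transcript laws are within $\kappa+N^2/m$ in total variation. For any statistic $S$, laws $P,P'$ and numbers $v,v'$,
$$\mathbb E_P|S-v|+\mathbb E_{P'}|S-v'|\ge|v-v'|\,(1-\operatorname{TV}(P,P')).$$
Letting $m\to\infty$ gives the estimation bounds. A test meeting Definition 2.2 at some $\varepsilon<\rho(\Lambda)/D$ would give $1-\alpha\le\alpha+\kappa$ in the limit, which is impossible. ∎

The designs below, and their total variation bounds, do not depend on $y_0,y_1$. Since (5) is continuous in $d$, we may let $d\to D$ in Lemma D.1. We therefore compute with $d=D$.

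### D.3 The Cost of Finite Data and a Finite Budget

Consider three families of designs indexed by $\gamma\in[0,1/8]$. Each is null at $\gamma=0$. We bound the Kullback–Leibler divergence between the transcripts at $\gamma$ and $\gamma'$ by the chain rule. The procedure's choices of indices contribute nothing to it.

**(i)** Take $t=0$ and $\eta=1/2+\gamma$. Then $\rho=D\gamma$. Only the labels depend on $\gamma$, so the divergence is at most $CN(\gamma-\gamma')^2$.

**(ii)** Take $t=-2\gamma$ and $\eta=1/2$. Again $\rho=D\gamma$. Only the draws depend on $\gamma$, so the divergence is at most $CM(\gamma-\gamma')^2$.

**(iii)** For $\lambda\ge1$, put $\delta=1/(4\sqrt\lambda)$. Take $t=\pm\delta$ with equal probabilities, and $\eta=u+\gamma\operatorname{sign}t$. Then $f_\Lambda(x)=\mathrm i\gamma\sin(\delta x)$, and
$$\rho^2=\tfrac12(1-e^{-1/32})D^2\gamma^2.$$
The labels are uniform for every $\gamma$. Given any history, the log-odds that $t_i>0$ equal
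$$\pm\operatorname{logit}(1/2+\delta/2+\gamma)+\ell_i.$$
Here the sign is determined by $Y_i$, and $\ell_i$ is the log-likelihood ratio of the earlier draws at $i$, which does not involve $\gamma$.

The argument of the logit lies in $[1/2,3/4]$. Hence the conditional mean of $\operatorname{sign}t_i$ is $C$-Lipschitz in $\gamma$, uniformly over histories. The conditional probability that the next draw at $i$ equals $y_1$ is then $C\delta$-Lipschitz in $\gamma$, and lies in $[3/8,5/8]$. Each draw contributes at most $C\delta^2(\gamma-\gamma')^2$. The total divergence is at most $C(M/\lambda)(\gamma-\gamma')^2$.

Let $n_*$ be $N$, $M$ or $M/\lambda$ in the three cases respectively. Choose $|\gamma-\gamma'|=c\min\{1,n_*^{-1/2}\}$. For small $c$, Pinsker's inequality gives $\kappa\le1/2$. For $c$ small in terms of $\alpha$, it gives $\kappa<1-2\alpha$. Apply Lemma D.1 with $\gamma'=0$ for $\mathcal E_{\rm est}$ and $\mathcal E_{\rm test}$, and with $\gamma'=1/8$ for $\mathcal E_{\rm sq}$. All three risks are at least a constant multiple of $\min\{1,s\}$.

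### D.4 The Cost of the Cap

Let $R<\infty$. For $\epsilon\in\{-1,0,1\}$, define a joint law of $(t,Y)$ by
$$\Pr(t\in dt,\,Y=y_1)=u\,(1+\epsilon T_{R+2}(t))\,w(dt),\qquad\Pr(t\in dt,\,Y=y_0)=(1-u)\,w(dt).$$
These measures are nonnegative, and their total mass is $1$ by orthogonality. Taking $\eta=\Pr(Y=y_1\mid t)$ defines a design $\Lambda_\epsilon$, and $\Lambda_0$ is null.

Given $t$, the probability of any string of $R$ draws is a polynomial in $t$ of degree $R$. Its product with $u$ is orthogonal to $T_{R+2}$. So the joint law of a label and $R$ draws does not depend on $\epsilon$. Every procedure with cap $R$ can be simulated from these variables. Hence $\kappa=0$ for any two of the three designs.

Next,
$$(\eta-u)\,d\Lambda_\epsilon=\epsilon\,u(1-u)T_{R+2}\,dw=-\frac\epsilon{16}(T_R-2T_{R+2}+T_{R+4})\,dw.$$
It follows that
$$f_{\Lambda_\epsilon}=-\frac{\epsilon\,\mathrm i^R}{16}\,H,\qquad H=J_R+2J_{R+2}+J_{R+4}.$$
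We need two properties of $H$.

- On $\Omega$, all three terms of $H(\xi)$ have the sign of $\xi^R$, by Lemmas A.1 and A.2. Thus $|H(\xi)|\ge|J_R(\xi)|$ there.
- Everywhere, $|H|\le4\Delta_R\le8\bar J_R$. Indeed, the measure $(T_R-2T_{R+2}+T_{R+4})\,dw$ has total variation norm at most $4$ and annihilates polynomials of degree below $R$.

**Testing and estimating $\rho$** By (5) and Lemma A.2,
$$\rho(\Lambda_1)\ge\frac{D\beta_2(R)}{16\sqrt2}.$$
Lemma D.1, applied to $\Lambda_1$ and $\Lambda_0$, gives $\mathcal E_{\rm est}\ge c\beta_2(R)$ and $\mathcal E_{\rm test}\ge c\beta_2(R)$.

**Estimating $\rho^2$** Let $t_*=0$ if $R$ is even, and $t_*=2/\sqrt{\lambda R}$ if $R$ is odd. Since $\lambda R\ge C_0\ge16$, we have $t_*\le1/2$. Let $\Lambda_*$ be the point mass with $t=t_*$ and $\eta=u+1/4$, so that $f_{\Lambda_*}(x)=e^{\mathrm ixt_*}/4$.

The mixtures $(\Lambda_*+\Lambda_1)/2$ and $(\Lambda_*+\Lambda_{-1})/2$ still have $\kappa=0$. By (5), their squared metrics differ in absolute value by
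$$D^2\,\big|\operatorname{Re}\mathbb E[f_{\Lambda_1}(\xi)\overline{f_{\Lambda_*}(\xi)}]\big|=\frac{D^2}{64}\,\big|\mathbb E[H(\xi)\chi]\big|,$$
where $\chi=1$ for even $R$ and $\chi=\sin(G/\sqrt R)$ for odd $R$.

On $\Omega$ we have $H(\xi)\chi\ge\sin(1/2)|J_R(\xi)|$. Outside $\Omega$ we have $H(\xi)\chi\ge-8\bar J_R(\xi)$. Lemma A.2 yields
$$\mathbb E[H(\xi)\chi]\ge\big(\sin\tfrac12-\tfrac8{100}\big)\,\mathbb E[|J_R(\xi)|;\Omega]\ge c\beta_1(R).$$
Thus $\mathcal E_{\rm sq}\ge c\beta_1(R)$. Together with Appendices D.1 and D.3, this proves the first part of the theorem.

### D.5 Arbitrary Caps and Proof of Corollary 4.2

Let $R_0=\lceil C_0(\lambda+\lambda^{-1})\rceil$. For $R\ge R_0$, Lemma A.2 allows us to replace $\beta_p$ by $\bar\beta_p$, with constants depending on $\lambda$. For $R<R_0$, each risk lies between its value at $R_0$ and $1$. Both the risk and $\min\{1,s+\bar\beta_p(R)\}$ then lie between a positive constant, depending only on $\lambda$ and $\alpha$, and $1$. This completes the proof of Theorem 4.1. ∎

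For the corollary, $M\ge N$ gives $s\asymp_\lambda N^{-1/2}$. The equation defining $r_p$ says that $\bar\beta_p(r_p)=N^{-1/2}$. For large real $r$, the function $\bar\beta_p$ is decreasing, and $\bar\beta_p(r-1)/\bar\beta_p(r)\asymp_\lambda\sqrt r$. The claims about the risks follow from Theorem 4.1 and their monotonicity in $R$.

Finally, put $F_p(r)=\log r+r\log(16r/(p\,e\lambda))$, so that $F_p(r_p)=\log N$. Since $F_p(r)\sim r\log r$, we get $r_p\sim\log N/\log\log N$. Also $F_2(r_2)-F_2(r_1)=r_1\log2$, and $F_2'\sim\log\log N$ uniformly on $[r_1,r_2]$. The mean value theorem gives the stated equivalent of $r_2-r_1$. ∎
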